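# Separability without Weak Interaction: Monitoring Diffusely Coupled Systems under Arbitrary Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Separability allows the marginals of a dynamic system to be predicted exactly, but observations destroy this property. This paper shows that a different consequence of separability survives every sequence of observations. We study noisy separable systems whose influence is diffuse: the total influence of a variable's parents may be arbitrarily strong, but each single parent, including the variable's own past, has sufficiently small weight. Our results cover such systems on lattices, and binary systems on any graph when outgoing influence is bounded and the prediction equations are stable. Under arbitrary evidence on individual variables, posterior correlations decay exponentially, the filter forgets its initial condition, and monitoring to any accuracy takes polynomial time per step. On lattices, the error of the Boyen–Koller algorithm decays exponentially with distance from the boundary of a factor, uniformly in time and system size. The results tolerate small departures from separability. Monitoring becomes NP-hard if separability, diffuseness or stability is dropped.

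## 1 Introduction

A monitoring algorithm maintains beliefs about the state of a dynamic system as observations arrive. For a large dynamic Bayesian network (DBN) it must approximate. Boyen and Koller (BK) [1998] do so by keeping one marginal for each group of variables, or factor. But why should distant variables remain nearly independent once we condition on evidence?

Rapid mixing of the dynamics is not a sufficient reason. Rebeschini and van Handel [2015b] exhibit a system whose hidden variables are independent, and in which conditioning alone creates a phase transition. The usual remedy is to assume that interactions are weak. Under that assumption the same authors [2015a; 2014] bound the error of a block filter uniformly in time and system size. Their first result needs transition densities close to a fixed reference density. Their second permits stronger dynamics within a site, but still needs weak coupling between sites.

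Pfeffer [2001; 2006] proposed a structural condition instead. A conditional probability distribution (CPD) is *separable* if it is a mixture of CPDs that each look at one parent. Separable systems, which include the influence model [Asavathiratham, 2000] and the noisy voter model, propagate marginals exactly when there are no observations. Pfeffer [2006] found experimentally that they also monitor well, and gave an error bound for two binary variables. This leaves a basic question. Does separability protect a large, strongly coupled system from the effects of conditioning?

In this paper we show that it does, provided that influence is spread over many parents and is not amplified over time. Consider a lattice on which each variable usually copies a random neighbor, possibly through a noisy channel, and occasionally takes a fresh random value. However small the positive rate of fresh values, once the neighborhood is large enough, no evidence on individual variables can create long-range dependence. The filter is stable, Gibbs sampling monitors the system in polynomial time, and BK is accurate deep inside each factor. For binary variables, stability of the filter and polynomial-time monitoring extend to every regular graph of large enough degree.

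Diffuseness alone does not explain this. Averaging over many parents has been used to obtain inference bounds that become exact as a layered network grows [Kearns and Saul, 1998; Ng and Jordan, 1999]. Here the degree stays fixed while the network, the amount of evidence and the required accuracy all grow. In that regime we show that diffuse non-separable systems are NP-hard to monitor, even when their total influence is tiny.

The explanation is a cancellation. Conditioning couples parents to children, and it couples parents to each other through explaining away. In a separable model these two effects combine, up to small errors, into a perfect square.

To exploit the square we use the Bochner method for spectral gaps [Boudou *et al.*, 2006]. The closest uses of it are the two-spin estimate of Wang [2026] for Ising models, and the pairwise criterion of Guo and Zhang, stated and extended by Leake and Li [2026]. Those criteria require an interaction matrix of norm below one. Ours can have arbitrarily large norm, so we prove a two-variable inequality that keeps the signs of the interactions and allows them to depend on the whole configuration.

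Sections 2 and 3 give the definitions and main theorems, and Section 4 derives the consequences for monitoring. Sections 5 and 6 prove the main theorems. Section 7 contains the hardness results.

## 2 Preliminaries

A DBN has $n$ *sites*. Unrolled to a horizon $T$, it has a *node* $v=(i,t)$ for each site $i$ and time $0\le t\le T$. Each node carries a variable $X_v$ with finitely many values. Its parents lie in the previous time slice, and nodes in slice 0 have none. The CPDs $Q_v$ are strictly positive and may vary with time.

*Evidence* is a family of likelihoods $e_v(x_v)\ge0$, none identically zero. This covers exact, noisy and missing observations. We never assume that the evidence was generated by the model. The posterior is

$$\mu(x)\propto\prod_v Q_v(x_v\mid x)\,e_v(x_v).$$

Its marginal on the last slice is the *filter*.

**Definition 2.1:** A positive CPD $P_v$ is *separable* if

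$$P_v(s\mid x)=K_v(s)+\sum_{u}K_{vu}(s\mid x_u),$$

where $u$ ranges over the parents, $K_v>0$, and each $K_{vu}$ is a nonnegative multiple of a CPD. We call $K_v$ the *noise*. ▮

For positive CPDs this agrees with Pfeffer's definition, even when his mixture weights are negative. Indeed, suppose that $P_v(s\mid x)=c(s)+\sum_u f_u(s,x_u)$. Normalization forces $\sum_s f_u(s,x_u)$ to be independent of $x_u$. We can therefore take $K_{vu}=f_u-\min_{x_u}f_u$ and $K_v(s)=\min_xP_v(s\mid x)$.

**Definition 2.2:** A DBN is *$\varepsilon$-nearly separable* if $Q_v=P_ve^{U_v}$, where each $P_v$ is separable, $U_v$ depends on $v$ and its parents, and $U=\sum_vU_v$ satisfies

$$\sum_{v\ne u}\varepsilon_{uv}\le\varepsilon\quad\text{for all }u,\qquad \varepsilon_{uv}=\max|U(x)-U(x^u)-U(x^v)+U(x^{uv})|.$$

Here $x^u$ changes the value at $u$, $x^v$ changes the value at $v$, and $x^{uv}$ makes both changes. ▮

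These mixed differences are logarithmic versions of the deviations in Section 5 of [Pfeffer, 2006]. A separable DBN has $\varepsilon=0$.

Two nodes are *adjacent* if one is a parent of the other or they share a child. We write $\operatorname{dist}$ for distance in this graph. Let $E_v$ be conditional expectation under $\mu$ given all variables except $X_v$. Put

$$D_v=I-E_v,\qquad \mathcal E(F)=\sum_vE[(D_vF)^2].$$

Each $D_v$ is an orthogonal projection in $L^2(\mu)$. If $F$ takes values in $[0,1]$ and depends on a set $S$ of nodes, then $\mathcal E(F)\le|S|/4$.

**Definition 2.3:** A DBN is *$(C,\gamma)$-robust*, where $C\ge1$ and $\gamma>0$, if for every horizon, all evidence, and all functions $F,G$ depending on node sets $S,S'$,

$$|\operatorname{Cov}_\mu(F,G)|\le C\,e^{-\gamma\operatorname{dist}(S,S')}\sqrt{\mathcal E(F)\,\mathcal E(G)}.\qquad ▮$$

Taking $F=G$ gives $\operatorname{Var}F\le C\,\mathcal E(F)$, which is a spectral gap for the Gibbs sampler.

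## 3 Diffuse separable systems

A separable CPD can be read as selecting either one parent or the noise. Given a complete trajectory $x$, the probability that $v$ selected $u$ is

$$B_{vu}(x)=\frac{K_{vu}(x_v\mid x_u)}{P_v(x_v\mid x)}.$$

We set $B_{vu}=0$ if $u$ is not a parent of $v$. The rows of $B$ sum to less than one.

Following the selections backwards gives each node a line of ancestors. The entry of $(I-B)^{-1}=\sum_kB^k$ at $(v,u)$ is the probability that $u$ lies on the line of $v$. Thus row sums count expected ancestors and column sums count expected descendants. Below, $\|\cdot\|$ is the Euclidean operator norm.

**Theorem 3.1:** *Consider an $\varepsilon$-nearly separable DBN. Let $L,\Gamma\ge1$, and suppose that for every horizon and trajectory,*

$$B_{vu}\le w,\qquad \sum_vB_{vu}\le L,\qquad \|(I-B)^{-1}\|\le\Gamma .$$

*If $(wL^2+\varepsilon)\Gamma^2\le1/400$, then the DBN is $\big(4\Gamma^2,\ 1/(6\Gamma\sqrt L)\big)$-robust.*

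Neither $L$ nor $\Gamma$ has to be small. On a lattice the bound on $\Gamma$ is automatic, because lines of ancestors die out exponentially fast while neighborhoods grow polynomially.

**Corollary 3.2:** *Let the sites of an $\varepsilon$-nearly separable DBN lie in $\mathbb Z^d$, with all parents within $\ell^\infty$ distance $r$. Put $\Delta=(2r+1)^d$. Suppose that, for some $\Theta\ge1$,*

$$K_{vu}(s\mid s')\le\frac{\Theta}{\Delta}K_v(s)\qquad\text{for all }v,u,s,s'.$$

*Let $\Gamma^2=d!\,(1+\Theta)^{d+3}$. If $\Delta\ge800\,\Theta^3\Gamma^2$ and $\varepsilon\le1/(800\Gamma^2)$, then the DBN is $\big(4\Gamma^2,1/(6\Gamma\sqrt\Theta)\big)$-robust.*

**Proof:** Take $w=\Theta/\Delta$ and $L=\Theta$. The row sums of $B$ are at most $\rho=\Theta/(1+\Theta)$, so those of $(I-B)^{-1}$ are at most $1+\Theta$.

For $k\ge1$, each entry of $B^k=B^{k-1}B$ is at most $w\rho^{k-1}$. Each column has at most $(2kr+1)^d\le k^d\Delta$ nonzero entries. The column sums of $(I-B)^{-1}$ are therefore at most

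$$1+\Theta\sum_{k\ge1}k^d\rho^{k-1}\le1+\Theta\,d!\,(1+\Theta)^{d+1}\le d!\,(1+\Theta)^{d+2}.$$

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Now apply Theorem 3.1. ▮

**Example 3.3:** In the $q$-state noisy voter model, each site picks one of the $\Delta$ positions within distance $r$. With probability $1-\eta$ it copies the value there. Otherwise, or if there is no site at that position, it takes a uniform value. We may take $\Theta=q/\eta$. So for every $\eta>0$ the model is robust once $\Delta\ge800\,d!\,(1+q/\eta)^{d+6}$, whatever the number of sites. ▮

On an expanding graph, some trajectories give a node exponentially many descendants, and Theorem 3.1 does not apply. For binary variables we can replace its condition by one that concerns prediction only. Let $X_v\in\{\pm1\}$. A separable CPD then has the form

$$P_v(s\mid x)=\frac{1+s\,a_v(x)}2,\qquad a_v(x)=b_v+\sum_uA_{vu}x_u .$$

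In a separable system without evidence, the vector $m$ of means solves the prediction equations $m=b+Am$. We call these equations *stable* if $\|(I-A)^{-1}\|$ is bounded uniformly in the horizon.

**Theorem 3.4:** *For every $\lambda<1$ and $R<\infty$ there is a constant $C_0$ with the following property. Consider a binary $\varepsilon$-nearly separable DBN, on any graph, such that for every horizon*

$$|a_v(x)|\le\lambda,\qquad |A_{vu}|\le w,\qquad\sum_v|A_{vu}|\le R,\qquad\|(I-A)^{-1}\|\le\Gamma .$$

*If $(w+\varepsilon)\Gamma^2\le1/C_0$, then the DBN is $\big(C_0\Gamma^2,1/(C_0\Gamma)\big)$-robust.*

**Example 3.5:** The binary noisy voter model on a $\Delta$-regular graph has $\lambda=R=1-\eta$ and $w\le1/\Delta$. Also $\|A\|\le1-\eta$, so we may take $\Gamma=1/\eta$. For each $\eta>0$, the model is therefore robust on all regular graphs of sufficiently large degree. Without evidence, rapid mixing of noisy voter models at every noise level is known [Ramadas, 2014]. ▮

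The factor $\Gamma^2$ in Theorem 3.4 cannot be improved. Take $\varepsilon=0$ and no evidence. Then $X-EX=(I-A)^{-1}\xi$, where the variables $\xi_v=X_v-a_v(X)$ are uncorrelated and have variance at least $1-\lambda^2$. Since $\mathcal E(c\cdot X)\le|c|^2$, any robustness constant satisfies $C\ge(1-\lambda^2)\|(I-A)^{-1}\|^2$. In the regime of the theorem, the worst evidence thus shrinks the spectral gap by at most a factor depending on $\lambda$ and $R$.

## 4 Monitoring

What does robustness give us? We begin with a bound on the effect of boundary conditions. For a set $W$ of nodes, let $\partial W$ be the set of nodes outside $W$ that are adjacent to it.

**Lemma 4.1:** *In a $(C,\gamma)$-robust DBN, let $F$ take values in $[0,1]$ and depend on $S\subseteq W$. Fix the evidence in $W$. For any two assignments $z,z'$ to the nodes outside $W$,*

$$|E[F\mid z]-E[F\mid z']|\le C\sqrt{|S|}\sum_{u\in\partial W}e^{-\gamma\operatorname{dist}(u,S)}.$$

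**Proof:** Only the values on $\partial W$ matter, so it suffices to treat assignments that differ at one node $u\in\partial W$. Choose evidence that fixes the other outside nodes and gives each of $z_u,z'_u$ posterior probability $1/2$. This is possible because the CPDs are positive. The difference of expectations is then $4\operatorname{Cov}(F,\mathbf 1_{X_u=z_u})$. Apply Definition 2.3. ▮

**Theorem 4.2:** *Let a DBN be $(C,\gamma)$-robust, with all CPD entries at least $p$. The following hold for all evidence.*

*(a) The filters at time $t$ obtained from any two initial distributions compatible with the evidence are within $Cn^{3/2}e^{-\gamma t}$ in total variation.*

*(b) Let $k=\lceil\gamma^{-1}\log(2Cn^{3/2}/\delta)\rceil$ and $N=nk$. At any time $t$, a sample within total variation $\delta$ of the joint filter can be drawn with $O\big(CN^2\log(1/p)+CN\log(1/\delta)\big)$ single-variable Gibbs updates.*

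*(c) The probability of the evidence can be estimated to relative error $\delta$, with probability $3/4$, using a number of updates polynomial in $n,T,C,1/\gamma,1/p$ and $1/\delta$.*

**Proof:** For (a), apply Lemma 4.1 with $W$ consisting of slices $1,\dots,t$ and $S$ equal to slice $t$. Each filter is a mixture of conditional distributions given slice 0.

For (b), fix slice $t-k$ arbitrarily and keep only the later slices. If $t<k$, keep all slices. By Lemma 4.1 this changes the filter by at most $\delta/2$. The resulting distribution is again a posterior, on at most $N$ free nodes. Its random-scan Gibbs sampler is positive semidefinite and has spectral gap at least $1/(CN)$.

Start from an assignment that maximizes every $e_v$. It has probability at least $p^N$. After $j$ updates the distance from equilibrium is at most $\frac12p^{-N/2}e^{-j/(CN)}$.

For (c), scale each $e_v$ to have maximum 1 and order the nodes by time. The probability of the evidence is the product over $v$ of $E[e_v(X_v)\mid\text{earlier evidence}]$. Each factor is at least $p$, so it can be estimated to the required relative error from polynomially many samples given by (b). ▮

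We next consider BK itself. The sites are partitioned into factors. At each step BK takes the product of its factor marginals, propagates it, conditions on the new evidence, and projects back onto the factors.

**Theorem 4.3:** *Let a $(C,\gamma)$-robust DBN have its sites in $\mathbb Z^d$, with parents within $\ell^\infty$ distance $r$. Let $k\ge1$, and let $J$ be a subset of a factor $\Phi$ at $\ell^\infty$ distance more than $2rk$ from all sites outside $\Phi$. At all times and for all evidence, the BK marginal on $J$ and the exact filter on $J$ are within*

$$C\,|J|^{3/2}(k+1)(4kr+1)^d\,e^{-\gamma k}$$

*in total variation.*

**Proof:** Let $\Phi^\circ$ consist of the sites of $\Phi$ at distance more than $r$ from all outside sites. We claim that the BK marginal on $\Phi$ at time $t$ is the last-slice marginal of a distribution on $\Phi\times\{0,\dots,t\}$ proportional to

$$\Psi(x)\prod_{v\in\Phi^\circ\times\{0,\dots,t\}}Q_v(x_v\mid x)e_v(x_v),\tag{1}$$

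where $\Psi\ge0$ involves only sites within $2r$ of an outside site.

This holds at time 0. In a BK step, the terms for sites in $\Phi^\circ$ involve only variables of $\Phi$. Multiply the remaining terms by the previous marginals of the other factors, and sum out all variables outside $\Phi$. The result involves only sites within $2r$ of an outside site, so it can be absorbed into $\Psi$. This proves the claim.

Let $S=J\times\{t\}$, and let $W$ consist of the nodes $u$ with $\operatorname{dist}(u,S)<k$. A step between adjacent nodes moves at most $2r$ in space and 1 in time. Hence no node of $W$ appears in $\Psi$, and every CPD involving a node of $W$ appears in (1). So (1) and the exact posterior have the same conditional distribution on $W$ given $\partial W$.

Both marginals on $J$ are mixtures of these conditionals. Apply Lemma 4.1, with $|\partial W|\le|J|(k+1)(4kr+1)^d$. ▮

## 5 Structure of the posterior

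In this section we give a criterion for the covariance inequality. We discard values of zero likelihood, so that $\mu$ is positive on a finite product set.

**Definition 5.1:** A positive function $\psi_{uv}(x)=\psi_{vu}(x)$ is an *interaction* between $u\ne v$ if $\mu/\psi_{uv}$ is the product of a function not involving $x_u$ and a function not involving $x_v$. Given a choice of interactions, put $H_{uv}=\psi_{uv}-1$ and $H_{uu}=0$. ▮

Interactions are not unique, and our two main theorems come from two different choices. For non-adjacent nodes we always take $\psi_{uv}=1$.

**Lemma 5.2:** *Let $\psi$ be an interaction between $u$ and $v$. For any $f$, the functions $g_u=D_uf$ and $g_v=D_vf$ satisfy*

$$E[\psi\,g_ug_v]\ge-\frac14E\left[\frac{(\psi-1)^2}{\psi}(g_u-g_v)^2\right].$$

**Proof:** Condition on all other variables. The law of $(X_u,X_v)$ is $\psi\nu/Z$, where $\nu=\nu_u\otimes\nu_v$ is a product distribution. Work in $L^2(\nu)$. Let $\Pi_u$ and $\Pi_v$ subtract the $\nu_u$-mean and the $\nu_v$-mean. They are commuting orthogonal projections. Put $\Pi=\Pi_u\Pi_v$.

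Let $Y=\psi g_u$ and $Y'=\psi g_v$. Since $E_ug_u=0$, we have $Y=\Pi_uY$. Likewise $Y'=\Pi_vY'$. Therefore

$$\langle Y,Y'\rangle=\langle\Pi Y,\Pi Y'\rangle\ge-\tfrac14\|\Pi(Y-Y')\|^2 .$$

Now $g_u-g_v=E_vf-E_uf$ is a difference of functions of one variable, so $\Pi$ annihilates it. Thus $\Pi(Y-Y')=\Pi\big((\psi-1)(g_u-g_v)\big)$, and

$$\langle Y,Y'\rangle\ge-\tfrac14\|(\psi-1)(g_u-g_v)\|^2.$$

Divide by $Z$ and average over the other variables. ▮

Call a vector $g=(g_v)$ of functions *centered* if $E_vg_v=0$ for all $v$.

**Lemma 5.3:** *Let $0<\kappa\le1\le\Lambda$. Suppose that*

*(i) $E[g^\top(I-H)g]\ge\kappa E|g|^2$ for every centered $g$;*

*(ii) $\sum_vH_{uv}(x)^2\le\kappa/16$ and $\sum_v|H_{uv}(x)|\le\Lambda$ for all $u,x$.*

*Then $\mu$ satisfies the inequality of Definition 2.3 with $C=2/\kappa$ and $\gamma=\frac12\sqrt{\kappa/\Lambda}$.*

**Proof:** We insert exponential weights, in the manner of Combes and Thomas [1973] and Helffer [1999]. Let $k$ be a nonnegative integer with $k\le\operatorname{dist}(S,S')$, and put $\omega_v=\exp(\gamma\min\{\operatorname{dist}(v,S),k\})$.

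The kernel of $\sum_vD_v$ consists of the constants, so there is an $f$ with $\sum_vD_vf=F-EF$. Let $g_v=D_vf$ and $\tilde g_v=\omega_vg_v$. Then $\tilde g$ is centered, and

$$\sum_v\omega_v^2E[g_vD_vF]=\sum_{u,v}\omega_v^2E[g_ug_v]=E|\tilde g|^2+\sum_{u\ne v}\frac{\omega_u^2+\omega_v^2}2E[g_ug_v].\tag{2}$$

By (ii), $\psi_{uv}\ge3/4$. Lemma 5.2 therefore gives

$$E[g_ug_v]\ge-E[H_{uv}g_ug_v]-\tfrac23E[H_{uv}^2(g_u^2+g_v^2)].$$

The right side vanishes unless $u$ and $v$ are adjacent. For adjacent nodes, since $\gamma\le1/2$,

$$1\le\frac{\omega_u^2+\omega_v^2}{2\omega_u\omega_v}\le1+\gamma^2,\qquad \frac{\omega_u^2+\omega_v^2}2\le2\min(\omega_u^2,\omega_v^2).$$

So (2) is at least

$$E[\tilde g^\top(I-H)\tilde g]-\Big(\gamma^2\Lambda+\frac83\cdot\frac{\kappa}{16}\Big)E|\tilde g|^2\ \ge\ \frac\kappa2E|\tilde g|^2 .$$

Since $\omega=1$ on $S$, the left side of (2) is at most $\sqrt{E|\tilde g|^2\,\mathcal E(F)}$. Hence $\sqrt{E|\tilde g|^2}\le(2/\kappa)\sqrt{\mathcal E(F)}$. Finally, $\omega=e^{\gamma k}$ on $S'$, so

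$$|\operatorname{Cov}(F,G)|=\Big|\sum_vE[g_vD_vG]\Big|\le e^{-\gamma k}\sqrt{E|\tilde g|^2\,\mathcal E(G)}.\qquad ▮$$

## 6 Why separable models withstand evidence

The following observation is not needed in the proofs, but it shows where they come from. Let $m=(m_u)$ be a family of marginals, and let $P_v(\cdot\mid m)$ be the prediction for $X_v$ from independent parents with these marginals.

**Proposition 6.1:** *A positive CPD $P_v$ is separable if and only if $\mathrm{KL}\big(m_v\,\|\,P_v(\cdot\mid m)\big)$ is convex in $m$.*

**Proof:** If $P_v$ is separable, the prediction is affine in $m$, and KL divergence is jointly convex. Conversely, the zero set of a nonnegative convex function is convex. Here that set is the graph of the prediction map, so the map is affine. Evaluating it at point masses shows that $P_v$ is additive in its parents. ▮

The sum of these divergences can be viewed as a free energy. Evidence adds a term linear in $m$, which cannot destroy convexity. The next two subsections turn this intuition into statements about the exact posterior.

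### 6.1 General variables

**Proof of Theorem 3.1:** Let $\hat B_{vu}=B_{vu}/(1-B_{vu})$. Since $w\le1/400$, we have $B\le\hat B\le(1+2w)B$ entrywise. Separability gives two exact factorizations. If $u$ is a parent of $v$, then

$$P_v=(P_v-K_{vu})(1+\hat B_{vu}),$$

and $P_v-K_{vu}$ does not involve $x_u$. If $u$ and $v$ are distinct parents of $c$, then

$$P_c=\frac{(P_c-K_{cu})(P_c-K_{cv})}{P_c-K_{cu}-K_{cv}}\,(1-\hat B_{cu}\hat B_{cv}),$$

and each of the three terms in the fraction omits $x_u$ or $x_v$.

Let $\theta_{uv}(x)$ be the mixed difference of $U$ in Definition 2.2, with the changed coordinates set to fixed reference values. Then $U-\theta_{uv}$ is a sum of terms that each omit $x_u$ or $x_v$. It follows that

$$\psi_{uv}=e^{\theta_{uv}}(1+\hat B_{vu})(1+\hat B_{uv})\prod_c(1-\hat B_{cu}\hat B_{cv})$$

is an interaction. We compare $H$ with $M=B+B^\top-B^\top B$, for which

$$I-M=(I-B)^\top(I-B)\succeq\Gamma^{-2}I .\tag{3}$$

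This is the square mentioned in the introduction. The term $B^\top B$ is explaining away.

Fix a row $u$, and at first omit the factor $e^{\theta_{uv}}$. There are three contributions to $\sum_v|H_{uv}-M_{uv}|$.

- Parents and children of $u$ share no child with $u$. They contribute at most $2w(1+L)\le4wL$.
- For $v\neq u$ in the same slice, put $y_v=(B^\top B)_{uv}$ and $z_v=(\hat B^\top\hat B)_{uv}$. Then $y_v\le wL$, $\sum_vy_v\le L$, and $y_v\le z_v\le(1+5w)y_v$. The product over $c$ lies between $1-z_v$ and $1-z_v+z_v^2/2$. So it is within $6wLy_v$ of $1-y_v$, and these nodes contribute at most $6wL^2$.
- The diagonal contributes $\sum_cB_{cu}^2\le wL$.

Restoring $e^{\theta_{uv}}$ changes each entry by at most $2\varepsilon_{uv}$. Thus

$$\sum_v|H_{uv}-M_{uv}|\le\delta:=11wL^2+2\varepsilon\le\frac1{36\Gamma^2}.$$

The matrix $H-M$ is symmetric, so its norm is at most $\delta$. By (3), condition (i) of Lemma 5.3 holds with $\kappa=1/(2\Gamma^2)$.

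The entries of $M$ are at most $wL$ in absolute value, and its absolute row sums are at most $3L$. Hence

$$\sum_vH_{uv}^2\le6wL^2+2\delta^2\le\frac1{32\Gamma^2},\qquad\sum_v|H_{uv}|\le4L.$$

Condition (ii) holds with $\Lambda=4L$, and Lemma 5.3 gives the theorem. ▮

### 6.2 Binary variables

For binary variables we want a square built from the fixed matrix $A$ instead of $B(x)$. The key is the following inequality. Its left side is the Hessian of the KL divergence between $\pm1$ variables with means $m$ and $a$. Its right side depends on neither mean.

**Lemma 6.2:** *For $|m|,|a|<1$ and real $y,y'$,*

$$\frac{y^2}{1-m^2}-\frac{2yy'}{1-a^2}+\frac{1+a^2-2am}{(1-a^2)^2}\,y'^2\ \ge\ \frac{(y-y')^2}4 .$$

**Proof:** Put $s=y/(1-m^2)$ and $s'=y'/(1-a^2)$. The left side is $V=(1-m^2)(s-s')^2+(m-a)^2s'^2$. Also $y-y'=(1-m^2)(s-s')-(m+a)(m-a)s'$. By Cauchy–Schwarz,

$$(y-y')^2\le\big(1-m^2+(m+a)^2\big)V=(1+a^2+2am)V\le4V.\qquad ▮$$

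**Proof of Theorem 3.4:** By continuity we may assume that all likelihoods are positive. Since $A$ is nilpotent, $\Gamma\ge1$. Put $\delta=w+\varepsilon\le1$. Constants in $O(\cdot)$ depend only on $\lambda$ and $R$.

**Step 1: mixed differences.** Let $\partial_uF$ be half the difference between the values of $F$ at $x_u=1$ and at $x_u=-1$. Define

$$\ell_{uv}=\partial_u\partial_v\log\mu,\qquad q_v=(1+x_va_v)^{-2},\qquad N_{uv}=|A_{uv}|+|A_{vu}|+\sum_c|A_{cu}A_{cv}|.$$

The matrix $N$ has entries $O(w)$ and row sums $O(1)$. We have $\partial_v\log(1+x_va_v)=\operatorname{artanh}a_v$. The mean value theorem therefore gives, for $u\ne v$,

$$\ell_{uv}=\frac{A_{vu}}{1-a_v^2}+\frac{A_{uv}}{1-a_u^2}-\sum_cq_cA_{cu}A_{cv}+O(wN_{uv}+\varepsilon_{uv}).\tag{4}$$

Let $m_v=E_vx_v=\tanh(\partial_v\log\mu)$. Neither $m_v$ nor $a_v$ involves $x_v$. By (4) and the bound on $A$, each changes by $O(\delta)$ when any one other variable is flipped.

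**Step 2: a local square.** Define

$$\bar q_v=E_vq_v=\frac{1+a_v^2-2a_vm_v}{(1-a_v^2)^2},\qquad \tau_v=\frac{(1-a_v^2)^{-1}-\frac14}{\bar q_v-\frac14},$$

$$\beta_v=\tfrac14+\tau_v(q_v-\tfrac14),\qquad\alpha_v=\tfrac14+\tau_v^2(q_v-\tfrac14).$$

Both $q_v$ and $\bar q_v$ are at least $(1+\lambda)^{-2}>1/4$. So for each value of $x_v$, all these quantities are smooth functions of $(m_v,a_v)$ on the compact set $[-1,1]\times[-\lambda,\lambda]$. In particular $1/4\le\alpha_v\le\alpha_*$ for a constant $\alpha_*$. For all real $y,y'$,

$$\alpha_vy^2-2\beta_vyy'+q_vy'^2=\tfrac14(y-y')^2+(q_v-\tfrac14)(y'-\tau_vy)^2\ge\tfrac14(y-y')^2.\tag{5}$$

Moreover,

$$E_v\beta_v=\frac1{1-a_v^2},\qquad E_v\alpha_v\le\frac1{1-m_v^2}.\tag{6}$$

The equality follows from the definition of $\tau_v$. The inequality is Lemma 6.2 with $y=1$ and $y'=\tau_v$.

**Step 3: the interactions.** Put $z_v=x_v+m_v$, $M_{uu}=0$, and

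$$M_{uv}=z_uz_v\Big(\beta_vA_{vu}+\beta_uA_{uv}-\sum_cq_cA_{cu}A_{cv}\Big)\qquad(u\ne v).$$

To compute $\partial_u\partial_vM_{uv}$, freeze all the $m$'s and $a$'s at their values at $x$. By Step 1 this costs $O(\delta N_{uv})$. With these values frozen, $\partial_vz_v=1$ and $\partial_v(z_v\beta_v)=E_v\beta_v$. So (4) and (6) give

$$\ell_{uv}-\partial_u\partial_vM_{uv}=O(\delta N_{uv}+\varepsilon_{uv}).$$

Now set

$$\psi_{uv}=\exp\big(M_{uv}+(\ell_{uv}-\partial_u\partial_vM_{uv})x_ux_v\big).$$

Then $\partial_u\partial_v\log(\mu/\psi_{uv})=0$, so $\psi_{uv}$ is an interaction. It equals 1 for non-adjacent nodes. Since $M_{uv}=O(N_{uv})$, expanding the exponential gives

$$\sum_v|H_{uv}-M_{uv}|=O(\delta),\qquad\sum_vH_{uv}^2=O(\delta),\qquad\sum_v|H_{uv}|=O(1).\tag{7}$$

**Step 4: positivity.** Let $g$ be centered. Then $g_v=(x_v-m_v)\phi_v$ for some $\phi_v$ not involving $x_v$. Put $y_v=z_vg_v=(1-m_v^2)\phi_v$ and $y'=Ay$.

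The function $y_v$ does not involve $x_v$, and $E_vg_v^2=(1-m_v^2)\phi_v^2$. Hence (6) implies

$$\sigma:=E|g|^2-E\sum_v\alpha_vy_v^2\ge0 .$$

By the definition of $M$,

$$g^\top(I-M)g=|g|^2-2\sum_v\beta_vy_vy'_v+\sum_vq_vy_v'^2-\sum_uy_u^2\sum_cq_cA_{cu}^2 .$$

The last sum is $O(w)|g|^2$. Using (5) and (7), we get

$$E[g^\top(I-H)g]\ge\sigma+\tfrac14E|(I-A)y|^2-O(\delta)E|g|^2 .$$

On the other hand,

$$E|g|^2\le\sigma+\alpha_*E|y|^2\le4\alpha_*\Gamma^2\Big(\sigma+\tfrac14E|(I-A)y|^2\Big).$$

When $\delta\Gamma^2$ is small enough, condition (i) of Lemma 5.3 therefore holds with $\kappa=1/(8\alpha_*\Gamma^2)$. By (7), condition (ii) then holds with $\Lambda=O(1)$. ▮

## 7 Sources of hardness

Approximate inference is NP-hard in general [Dagum and Luby, 1993]. Which of our assumptions rule this out? We show that none of the three main ones can simply be removed.

A *monitor* for a class of DBNs is a randomized algorithm that takes an unrolled network, observed values for some nodes, a node in the last slice, and $\delta>0$. It estimates the posterior marginal of that node to within $\delta$, with probability $3/4$, in time polynomial in the input size and $1/\delta$. Theorem 4.2 gives monitors for the classes of Section 3, for fixed parameters and CPD entries bounded below.

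**Theorem 7.1:** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the following classes of binary DBNs has a monitor.*

*(a) Without separability. For any fixed $w>0$ and $0<\theta\le1/2$: two-slice networks with CPD entries in $[1/4,3/4]$ and the following properties. Flipping one parent changes a probability by at most $w$. These maximal changes sum to at most $3\theta$ over the parents, and over the children, of any node. Each CPD is a mixture that gives weight $1-\theta$ to a separable CPD.*

*(b) Without diffuseness. Two-slice separable networks with at most two parents and six children per node, and CPD entries above an absolute positive constant.*

*(c) Without stability. For an absolute constant $R$ and any fixed $w>0$: separable networks with $|a_v|\le1/2$, $|A_{vu}|\le w$ and $\sum_v|A_{vu}|\le R$.*

Part (a) also shows that a fixed degree of separability close to one, in the sense of [Pfeffer, 2006], cannot replace Definition 2.2.

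**Proof:** Maximum cut in cubic graphs is NP-hard to approximate within some constant factor [Alimonti and Kann, 2000]. Fix a small $\iota>0$, the reciprocal of an integer, such that relative error $4\iota$ is NP-hard. Take a large cubic graph with $h$ vertices and maximum cut $\mathrm{OPT}\ge3h/4$.

In each construction all observations are in the last slice, and slices are padded with isolated fair bits. By the chain rule, a monitor estimates the probability of the evidence within a factor of 2. That probability will be a known multiple of a quantity $Z$ with

$$(1-3\iota)\,\chi\,\mathrm{OPT}\le\log Z\le(1+3\iota)\,\chi\,\mathrm{OPT}\tag{8}$$

for a known constant $\chi>0$. This suffices. We may decrease $w$ and $\theta$, and we take them to be rational.

**Case (a):** Let $a=\iota\theta/2$. Give vertex $i$ a block of $M$ fair bits, with average $m_i$. For an edge $ij$, put $\varphi_{ij}=\min(a,|m_i|,|m_j|)$ if $m_im_j<0$, and $\varphi_{ij}=0$ otherwise. Give the edge $M$ children, each equal to 1 with probability $(1+\theta\varphi_{ij})/2$. Observe all children to be 1.

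Flipping a parent changes this probability by at most $\theta/M$. A child has $2M$ parents and a parent has $3M$ children. So the network is in the class for large $M$.

Let $Z=E\prod_{ij}(1+\theta\varphi_{ij})^M$ and $\chi=M\log(1+\theta a)\ge M\theta a/2$. Only edges in a cut contribute, so $\log Z\le\chi\,\mathrm{OPT}$.

Choose the constant $M$ so that $M(1+a)/2$ is an integer and $\log(M+1)\le Ma^2$. The standard binomial lower bound gives $\Pr(m_i\ge a)\ge e^{-Ma^2}/(M+1)\ge e^{-2Ma^2}$. Requiring $|m_i|\ge a$, with the signs of an optimal cut, gives $\log Z\ge\chi\,\mathrm{OPT}-2hMa^2$. This implies (8).

**Case (b):** Give vertex $i$ one fair bit $x_i$. Give edge $ij$ two children with means $\pm\lambda(x_i+x_j)/2$, both observed to be 1. Their likelihood is $\frac14(1-\lambda^2\mathbf 1_{x_i=x_j})$.

Choose $\lambda<1$ so that $\chi=-\log(1-\lambda^2)\ge1/\iota$, and let $Z=E\,e^{\chi\,\mathrm{cut}(x)}$. Then $2^{-h}e^{\chi\mathrm{OPT}}\le Z\le e^{\chi\mathrm{OPT}}$, which implies (8).

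**Case (c):** Assume that $w\le1/2$ and $c:=w^4/(2-w^2)\le\iota$. Let $M=\lceil1/w\rceil$, $b=192/\iota^2$ and $R=b/2$.

Give vertex $i$ a block of $Mb^t$ nodes in each slice $t=0,\dots,k$, with average $m_i^t$. The first block consists of fair bits. Each node of a later block has conditional mean $m_i^{t-1}/2$. These weights are at most $w$, and their column sums are $R$.

For an edge $ij$, put $z_{ij}=(m_i^k-m_j^k)/2$, and attach $N=\lceil M4^k/(\iota c)\rceil$ copies of the following gadget. Two nodes $Y,Y'$ each have mean $wz_{ij}$. They have two children with means $\pm w(Y-Y')/2$, both observed to be 1. The likelihood of a gadget is

$$\tfrac14E\Big[1-\tfrac{w^2}2(1-YY')\Big]=\tfrac14\Big(1-\tfrac{w^2}2\Big)(1+cz_{ij}^2).$$

The column sums in slice $k$ are $3Nw/(Mb^k)$. Since $b>4$, they are at most 1 for a large enough constant $k$. So the network is in the class.

Let $Z=E\prod_{ij}(1+cz_{ij}^2)^N$ and $\chi=Nc4^{-k}$, so that $M/\iota\le\chi\le2M/\iota$. Write $2^km_i^k=m_i^0+\zeta_i$, and define $V(s)=\sum_{ij}(s_i-s_j)^2/4$. This function is convex, and its maximum on $[-1,1]^h$ is OPT. Since $(1-c)x\le\log(1+x)\le x$ on $[0,c]$,

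$$E\,e^{(1-\iota)\chi V(m^0+\zeta)}\le Z\le E\,e^{\chi V(m^0+\zeta)}.$$

With probability at least $2^{-Mh}$, the vector $m^0$ is the sign vector of an optimal cut. Also $E[\zeta\mid m^0]=0$. Jensen's inequality gives

$$\log Z\ge(1-\iota)\chi\,\mathrm{OPT}-Mh\log2.$$

For the upper bound, the graph is cubic, so $V(\zeta)\le\frac32|\zeta|^2$. Therefore

$$V(m^0+\zeta)\le(1+\iota)\mathrm{OPT}+(3/\iota)|\zeta|^2.$$

The variables $\zeta_i=\sum_{t=1}^k2^t(m_i^t-m_i^{t-1}/2)$ are independent. By Hoeffding's lemma applied slice by slice, each is sub-Gaussian with variance proxy at most $\sum_{t\ge1}4^t/(Mb^t)\le8/(Mb)$. Hence $E\exp(Mb\zeta_i^2/32)\le\sqrt2$. Since $3\chi/\iota\le Mb/32$,

$$\log Z\le(1+\iota)\chi\,\mathrm{OPT}+\tfrac h2\log2 .$$

The two bounds imply (8). ▮

## 8 Conclusion

Separability was proposed as a form of weak interaction. We have shown that in noisy, diffuse and stable systems it can take the place of weak interaction. Explaining away offsets the dependence between parents and children, whatever the evidence. The filter then forgets its past and can be sampled in polynomial time, and on lattices it is well approximated by BK away from factor boundaries.

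Several questions remain. Our theorems do not cover variables that depend strongly on their own past, so they complement the results of Rebeschini and van Handel [2014] and leave the highly persistent models of [Pfeffer, 2006] open. The neighborhood sizes we require are large, and we do not know their correct dependence on the noise. We also do not know the right analogue of Theorem 3.4 for variables with more than two values.

## References

[Alimonti and Kann, 2000] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237.

[Asavathiratham, 2000] C. Asavathiratham. *The Influence Model*. PhD thesis, MIT.

[Boudou *et al.*, 2006] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232.

[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*.

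[Combes and Thomas, 1973] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34.

[Dagum and Luby, 1993] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60.

[Helffer, 1999] B. Helffer. Remarks on decay of correlations and Witten Laplacians III. *Annales de l'Institut Henri Poincaré B*, 35.

[Kearns and Saul, 1998] M. Kearns and L. Saul. Inference in multilayer networks via large deviation bounds. In *NIPS*.

[Leake and Li, 2026] J. Leake and A. Li. Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the O(N) model. arXiv:2611.05228.

[Ng and Jordan, 1999] A. Ng and M. Jordan. Approximate inference algorithms for two-layer Bayesian networks. In *NIPS*.

[Pfeffer, 2001] A. Pfeffer. Sufficiency, separability and temporal probabilistic models. In *UAI*.

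[Pfeffer, 2006] A. Pfeffer. Approximate separability for weak interaction in dynamic systems. In *UAI*. arXiv:1206.6846.

[Ramadas, 2014] H. Ramadas. Mixing of the noisy voter model. arXiv:1403.1991.

[Rebeschini and van Handel, 2014] P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. *Journal of Statistical Physics*, 157.

[Rebeschini and van Handel, 2015a] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25.

[Rebeschini and van Handel, 2015b] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20.

[Wang, 2026] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2. arXiv:2608.22159.
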